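# Minimax-Optimal Simulation-based Value-at-Risk for High-Dimensional Nonlinear Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares Monte Carlo estimates value-at-risk (VaR) by ranking fitted portfolio values. For the LASSO version of this method, Chen, Sit and Wong (2019) obtain the rate $\sqrt{k/N}$, where $N$ is the number of paths and $k=s_0\log M/\phi_0^2$ is the effective dimension. We add a correction step that needs no nested simulation and allows early exercise. If $K\ge N$ scenarios are available at the risk horizon and the loss distribution has smoothness $\gamma\ge2$, the corrected estimate has error of order
$$\frac1{\sqrt N}+\frac kN+\sqrt{\frac kN}\,\min\Big(\frac kK,\frac1k\Big)^{\gamma/(2\gamma+1)}.$$
Even with no extra scenarios, this is of smaller order than $\sqrt{k/N}$ whenever $1\ll k\ll N$. We prove a matching minimax lower bound in the sparse regime, and we show that the uncorrected estimate can have error of order $\sqrt{k/N}$.

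## 1 Introduction

At a future date $t_1$, a portfolio with early exercise rights is worth
$$U=\operatorname*{ess\,sup}_{\tau}\mathbf E^{\mathbb Q}(Z_\tau\mid\mathscr F_{t_1}),\tag{1}$$
where $Z$ is the discounted payoff and $\tau$ ranges over exercise rules. Its $100(1-\alpha)\%$ VaR is today's value, a given constant, minus the $\alpha$-quantile $v^*$ of $U$. Estimating VaR therefore amounts to estimating $v^*$, and this usually requires simulation.

Nested simulation revalues the portfolio in each scenario. With budget $N$, uniform allocation gives error $N^{-1/3}$ (Gordy and Juneja, 2010). Adaptive multilevel sampling gives $N^{-1/2}\log N$ for loss probabilities (Giles and Haji-Ali, 2019), and the rate $N^{-1/2}$ is available for expected shortfall (see also Liang et al., 2026). These methods draw many unbiased payoffs in the same scenario. For (1), such payoffs are not directly available, because the optimal exercise rule is unknown.

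Regression methods need only one path per scenario (Longstaff and Schwartz, 2001; Bauer et al., 2012; Broadie et al., 2015). To admit a large number $M$ of basis functions, Chen, Sit and Wong (2019), henceforth CSW, introduced LASSO least-squares Monte Carlo (LLSM). Their main result, Theorem 4, gives a VaR error of leading order
$$r=\sqrt{k/N},\qquad k=s_0\log M/\phi_0^2,$$
where $s_0$ is the sparsity and $\phi_0$ is the compatibility constant. This is the error of the regression itself. Later work treats kernel ridge regression (Wang et al., 2024) and general sieves (Liu et al., 2023). The VaR bound in Theorem 3 of the latter is again at best the first power of the regression error.

A single regression coefficient can be estimated more accurately than the whole regression. Debiasing gives the rate $N^{-1/2}+k/N$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014; Cai and Guo, 2017). There are extensions to localized linear functionals (Chernozhukov et al., 2022) and to smooth nonlinear functionals (Chernozhukov and Shi, 2026). For VaR, however, the direction in which to debias is an average over an unknown level set. We show that this adds a third term to the optimal rate.

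### 1.1 Summary of Contributions

1. **A faster rate from the same paths.** Theorem 2 replaces $r$ by
$$R=N^{-1/2}+r^2+r\,\theta^{\gamma/(2\gamma+1)},\qquad\theta=\min(k/K,\,1/k).\tag{2}$$
The bound includes the errors from ranking and from learning the exercise rule. Since $\theta\le r^2$, we have $R/r\to0$ whenever $k\to\infty$ and $k/N\to0$.

2. **Optimality.** Theorem 3 shows that no estimate based on the same data improves on (2) by more than a constant factor. Theorem 4 shows that, under our conditions, the uncorrected estimate can still have error of order $r$.

3. **The value of extra scenarios.** A scenario stopped at $t_1$ is much cheaper than a full path. For $\gamma=2$, a total of $N^{9/8}$ scenarios removes the third term of (2).

Several ingredients are borrowed. The balancing weights follow Javanmard and Montanari (2014) and Athey et al. (2018). Kernel-weighted residuals were used for the distribution of a conditional mean by Levy and van der Laan (2018). That a margin condition makes exercise errors second order is due to Belomestny (2011). Perturbing the coefficients and the design on a common random support is the lower-bound device of Cai and Guo (2017). To our knowledge, the rate (2) for VaR, its optimality and its validity under early exercise are new.

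### 1.2 Organization of the Paper

Section 2 gives the procedure and the theorems. Section 3 checks the conditions in two examples, and Section 4 concludes. The theorems are proved in Appendix A.

## 2 Methodology

Index $0$ refers to the horizon $t_1$, and indices $1,\dots,L$ refer to the exercise dates. The risk factors form a Markov chain $X_0,\dots,X_L$, where $X_0$ has its physical law and the transitions are risk neutral. The discounted payoff $Z_j$ and the basis vector $\xi_j\in\mathbb R^M$ are known functions of $X_j$. We write $\xi=\xi_0$.

The data are $N$ independent paths of the chain and $K-N$ further independent *scenarios*, that is, copies of $X_0$. The design of CSW is $K=N$. We also allow $K=\infty$, which means that the law of $X_0$ is known.

Fix an integer $\gamma\ge2$ and a smooth kernel $\varphi$ supported in $[-1,1]$, with $\int\varphi=1$ and $\int x^i\varphi(x)\,dx=0$ for $1\le i<\gamma$. For a tuning constant $A$, put
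$$n=\lfloor N/(L+3)\rfloor,\qquad\lambda=A\sqrt{\log M/N},\qquad h=\max\{\theta^{1/(2\gamma+1)},\,r^{1/\gamma}\}.$$
We write $|\cdot|_p$ for vector norms and $P_n$ for the average over the batch in use.

**Algorithm 1 (Corrected LLSM).**

1. Set aside $L+2$ disjoint batches of $n$ paths. The remaining scenarios, at least $K/(L+3)$ of them, form the *pool*.
2. Put $\hat\tau_L=L$. For $j=L-1,\dots,0$, use a fresh batch to compute
$$\hat a_j\in\arg\min_a\ \tfrac12P_n(Z_{\hat\tau_{j+1}}-a\cdot\xi_j)^2+\lambda|a|_1 .$$
For $j\ge1$, let $\hat\tau_j=j$ if $Z_j\ge\hat a_j\cdot\xi_j$, and $\hat\tau_j=\hat\tau_{j+1}$ otherwise. Put $\hat U=\hat a_0\cdot\xi$ and $Y=Z_{\hat\tau_1}$.
3. On a fresh batch, let $\tilde v$ be the $\lceil\alpha n\rceil$-th smallest value of $\hat U$.
4. Put $\Phi=h^{-1}\varphi\{(\tilde v-\hat U)/h\}$. Let $\hat g$ and $\hat\ell$ be the pool averages of $\Phi$ and $\Phi\xi$, or their expectations if $K=\infty$.
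5. Assign weights $w$ to the last batch. If $k^2>K$, take $w=\Phi$. Otherwise solve the linear program
$$\min_{w\in[-A,A]^n}|P_n(w\xi)-\hat\ell|_\infty,$$
breaking ties without using the payoffs.
6. Return $\hat v=\tilde v+P_n\{w(Y-\hat U)\}/\hat g$, or $\tilde v$ if $\hat g=0$.

Steps 2 and 3 are LLSM with independent batches. To first order, the error of $\tilde v$ is the mean pricing error over scenarios at the quantile. Step 6 estimates this mean and removes it.

### 2.1 Preliminaries and Notation

We write $\|\cdot\|_p$ for $L^p$ norms. Expectations of fitted quantities are taken over a new path, with the fit held fixed. The continuation values are $C_{L-1}=\mathbf E(Z_L\mid X_{L-1})$ and
$$C_j=\mathbf E\{\max(Z_{j+1},C_{j+1})\mid X_j\},\qquad j<L-1,$$
so that $U=C_0$. Put $D_j=Z_j-C_j$ and $\bar Z=\max_j|Z_j|$. We take $M\ge3$, $s_0\ge1$ and $0<\phi_0\le1$, so $k\ge1$. The following conditions involve a constant $\kappa\ge1$.

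**(B1) Approximate sparsity.** For $0\le j<L$, there is a vector $a_j$, supported on a set $S_j$ of size at most $s_0$, with $\|C_j-a_j\cdot\xi_j\|_\infty\le r$.

Put $U^{[M]}=a_0\cdot\xi$ and $\beta=\|U-U^{[M]}\|_\infty$. Let $G$ and $v$ be the distribution function and the $\alpha$-quantile of $U^{[M]}$. Then $|v-v^*|\le\beta$. Write $B_y=\{|U^{[M]}-v|\le y\}$ for $0<y\le\infty$.

**(B2) Compatibility.** If $|u_{S_j^c}|_1\le3|u_{S_j}|_1$, then $|u_{S_j}|_1\le\sqrt{s_0}\,\|u\cdot\xi_j\|_2/\phi_0$.

**(B3) Moments.** For all $j<L$, $u$ and $y$,
$$|\xi_j|_\infty\le\kappa,\qquad\|u\cdot\xi_j\|_4\le\kappa\|u\cdot\xi_j\|_2,\qquad\|\bar Z\|_4\le\kappa,\qquad\mathbf E(\bar Z^2\mathbf 1_{B_y})\le\kappa y .$$

**(B4) Smoothness.** On $I=[v-1/\kappa,v+1/\kappa]$, $G$ has a density $g\ge1/\kappa$ with $\|g\|_{C^\gamma(I)}\le\kappa$. There is a map $\Gamma:I\to\mathbb R^M$ such that, for all $u\in\mathbb R^M$ and $t\in I$,
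$$\|u\cdot\Gamma\|_{C^\gamma(I)}\le\kappa\|u\cdot\xi\|_2,\qquad\big|\Pr(U^{[M]}+u\cdot\xi\le t)-G(t)+u\cdot\Gamma(t)\big|\le\kappa\|u\cdot\xi\|_2^2 .$$
Here $\|f\|_{C^\gamma}=\max_{i\le\gamma}\sup|f^{(i)}|$. In regular cases, $\Gamma(t)=g(t)\mathbf E(\xi\mid U^{[M]}=t)$.

**(B5) Margin.** For $1\le j<L$, all $x,y>0$ and all $u$ with $\|u\cdot\xi_j\|_2\le1$,
$$\mathbf E\big[(1+|u\cdot\xi_j|)^3\,\mathbf 1\{0<|D_j|\le x\}\,\mathbf 1_{B_y}\big]\le\kappa x\min(y,1).$$

**Remark 1.** These conditions are not identical to those of CSW. Condition (B2) is the population form of their (A5). Condition (B4) takes the place of their joint-density condition (A6), whose two derivatives correspond to $\gamma=2$. Condition (B5) quantifies their assumption that exercise ties have probability zero, and it is empty for European payoffs. We add (B3) to obtain constants free of $M$. We do not need exact sparsity or regression errors independent of the risk factors, and we impose no sparsity on $\Gamma$ or on an inverse Gram matrix.

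From now on, fix $\eta\in(0,1)$ and $A\ge A_0$, where $A_0$ is a sufficiently large constant depending on $\kappa,L,\eta$. Unless stated otherwise, the positive constants $c,C$ depend only on $\alpha,\gamma,\kappa,L,\varphi,\eta,A$.

### 2.2 Convergence Results for Valuation

Let $b=U-\mathbf E(Y\mid X_0)$ be the value lost by following the fitted exercise rule.

**Theorem 1.** *Assume (B1)–(B3), (B5) and $r\le c$. With probability at least $1-\eta$,*
$$\|(\hat a_j-a_j)\cdot\xi_j\|_2\le Cr,\qquad|\hat a_j-a_j|_1\le Cr^2/\lambda\qquad(0\le j<L),\tag{3}$$
$$b\ge0,\qquad\|b\|_4\le Cr,\qquad\mathbf E(b\mathbf 1_{B_y})\le Cr^2\min(y,1)\quad(0<y\le\infty).\tag{4}$$

*Proof.* See Appendix A.1.

Thus the usual LASSO rates survive the backward recursion. The exercise loss is of second order, even on thin bands around the quantile.

### 2.3 Convergence Results for VaR

**Theorem 2.** *Assume (B1)–(B5), $N\le K\le\infty$ and $r\le c$. With probability at least $1-\eta$,*
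$$|\hat v-v^*|\le C\left\{\frac1{\sqrt N}+\frac kN+\sqrt{\frac kN}\,\min\Big(\frac kK,\frac1k\Big)^{\gamma/(2\gamma+1)}+\beta\right\}=C(R+\beta).$$

*Proof.* See Appendix A.2.

The term $\beta$ vanishes when the sparse regression at the horizon is correctly specified.

**Remark 2.** Suppose that (B5) holds only with $\kappa x^\sigma$ in place of $\kappa x$, where $0\le\sigma\le1$. The same proof gives $r^{1+\sigma}$ in place of $r^2$ in (4), and Theorem 2 acquires the extra term $r^{1+\sigma}$. Any $\sigma>0$ still yields an improvement on $r$.

**Theorem 3.** *Let $L=1$, and fix $\alpha$, $\gamma$ and $\nu>2$. There are constants $\kappa,\phi_0,c>0$, depending only on these, with the following property. Suppose that*
$$s_0\ge2,\qquad M\ge s_0^\nu,\qquad3\le N\le K\le\infty,\qquad k\le N/\log N .$$
*Then there are a basis and a payoff function such that, for every estimate $\check v$, some law satisfying (B1)–(B5) with $\beta=0$ has*
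$$\Pr(|\check v-v^*|\ge cR)\ge1/3 .$$

*Proof.* See Appendix A.3.

So $R$ is the minimax rate in this range, with no logarithmic gap. For $K=N$ and $\gamma=2$, the setting of CSW, it has four regimes.

| Effective dimension | Optimal VaR error |
|---|---|
| $k\le N^{4/9}$ | $N^{-1/2}$ |
| $N^{4/9}\le k\le N^{1/2}$ | $(k/N)^{9/10}$ |
| $N^{1/2}\le k\le N^{5/9}$ | $k^{1/10}N^{-1/2}$ |
| $N^{5/9}\le k\le N/\log N$ | $k/N$ |

**Remark 3.** If $\gamma=2$ and $K\ge N^{9/8}$, the third term of (2) is at most $(k/N)^{9/10}(N^{-1/2})^{1/10}$. Hence $R\asymp N^{-1/2}+k/N$. At $k=\sqrt N$, for example, the rate $N^{-1/4}$ of CSW becomes $N^{-9/20}$ on the same paths, and $N^{-1/2}$ with the extra scenarios.

The last theorem shows that the gain comes from the correction and not from the change of hypotheses.

**Theorem 4.** *Let $L=1$, and take $\kappa,\phi_0$ as in Theorem 3. If $1/c\le s_0\le M$ and $r\le c$, there is a model satisfying (B1)–(B5) with $\beta=0$ in which the uncorrected estimate obeys*
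$$\Pr(|\tilde v-v^*|\ge cr)\ge1-\eta .$$

*Proof.* See Appendix A.4.

## 3 Examples

These examples show that the conditions can hold with constants free of the dimension. We report no numerical experiments.

### 3.1 Cubic Polynomial Bases

Let $X_0$ have $d$ independent components, with a common density that is smooth on $\mathbb R$ and supported in $[-1,1]$. Like CSW, use polynomials of total degree at most three, here in the orthonormal product basis. The basis is uniformly bounded, and (B2) holds with $\phi_0=1$. By hypercontractivity, the $L^4$ and $L^2$ norms of these polynomials are equivalent uniformly in $d$ (Mossel et al., 2010, Section 3).

Suppose that $c\le\partial U^{[M]}/\partial x_1\le C$ on the cube and that $g(v)\ge c$. Then (B4) holds for every $\gamma$, uniformly in $d$. To see this, condition on $x_2,\dots,x_d$, and let $Q$ be the supremum of $|u\cdot\xi|$ over $x_1$. Equivalence of norms on cubics bounds the $x_1$-derivatives of $u\cdot\xi$ by $CQ$ and gives $\|Q\|_4\le C\|u\cdot\xi\|_2$.

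For small $Q$, the implicit function theorem gives the conditional form of the expansion in (B4), with remainder $O(Q^2)$. Its linear term is the conditional density of $U^{[M]}$ at $t$ times the value of $u\cdot\xi$ where $U^{[M]}=t$. This term has $C^\gamma$ norm $O(Q)$, so the remainder bound is trivial for larger $Q$. Averaging over $x_2,\dots,x_d$ gives (B4).

### 3.2 A Bermudan Contract

In the same setting, let $L=2$ and $\xi_1=\xi_0$. At the first date the holder may take an offer $Z_1$, uniform on $[-2,2]$ and independent of $X_0$. The state is $X_1=(X_0,Z_1)$. Otherwise the holder receives a bounded payoff whose conditional mean is $C_1=m\cdot X_0$. Here $m$ has $s$ nonzero entries, $|m|_1\le1$ and $m_1\ge c$.

Then $U=(m\cdot X_0+2)^2/8$, so (B1) holds exactly with $s_0=O(s^2)$. Given $X_0$, the variable $D_1$ has density at most $1/4$. The conditioning used above gives $\mathbf E\{(1+Q)^3\mathbf 1_{B_y}\}\le C\min(y,1)$ when $\|u\cdot\xi\|_2\le1$. Hence all five conditions hold uniformly in $d$ and $s$, provided $g(v)\ge c$.

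## 4 Conclusion

A weighted average of regression residuals removes the leading error of LLSM and gives the optimal VaR rate for one path per scenario, with or without early exercise.

Some limits remain. The number of exercise dates is fixed, and the algorithm uses $\gamma$ and an upper bound on $k$. The lower bound treats $\phi_0$ as a constant and requires $M\ge s_0^\nu$. It does not cover nested designs, which can be more accurate for large $k$ when unbiased inner payoffs are available. Adaptation to unknown $k$ is left open.

## Appendix A: Proofs of the convergence results

We write $T=O_P(x)$ if, for each fixed confidence level, $|T|\le Cx$ holds at that level once $r$ is small enough. Each proof uses finitely many such statements, which are combined by a union bound. By Hölder's inequality and (B3),
$$\|u\cdot\xi_j\|_2\le\kappa^2\|u\cdot\xi_j\|_1 .\tag{5}$$

### A.1 Proof of Theorem 1

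**Lemma 1.** *Let $P_m$ average $m$ independent copies of $(H,\xi_j)$, where $H$ is real. Then*
$$\mathbf E|(P_m-\mathbf E)H\xi_j|_\infty\le2\kappa\|H\|_2\sqrt{2\log(2M)/m},$$
$$\mathbf E\sup_{|u|_1\le1}\big|(P_m-\mathbf E)|u\cdot\xi_j|\big|\le4\kappa\sqrt{2\log(2M)/m}.$$

*Proof.* Symmetrization with independent signs $\sigma_i$ costs a factor $2$. Given the data, each coordinate of $P_m(\sigma H\xi_j)$ is sub-Gaussian with variance proxy $\kappa^2P_mH^2/m$. The bound on the maximum of $2M$ sub-Gaussian variables and Jensen's inequality give the first claim.

For the second, use the contraction inequality $\mathbf E\sup_t|\sum\sigma_i|t_i||\le2\,\mathbf E\sup_t|\sum\sigma_it_i|$, valid over any bounded set of vectors $t$ (Ledoux and Talagrand, 1991, Theorem 4.12). Then argue as before with $H=1$. ∎

**Lemma 2.** *Put $b_j=C_j-\mathbf E(Z_{\hat\tau_{j+1}}\mid X_j)$ and $H_l=|D_l|\,\mathbf 1\{|D_l|\le|\hat a_l\cdot\xi_l-C_l|\}$. Then*
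$$0\le b_j\le\sum_{j<l<L}\mathbf E(H_l\mid X_j).$$

*Proof.* We have $b_{L-1}=0$. For $l=j+1<L$, the difference $\max(Z_l,C_l)-\mathbf E(Z_{\hat\tau_l}\mid X_l)$ equals $D_l^-$ if $\hat\tau_l=l$, and $D_l^++b_l$ otherwise. In either case, the term involving $D_l$ is nonzero only if $Z_l$ lies between $C_l$ and $\hat a_l\cdot\xi_l$. By backward induction, the difference lies in $[0,H_l+b_l]$. Its conditional mean given $X_j$ is $b_j$. ∎

*Proof of Theorem 1.* We prove (3) by backward induction. Condition on the batches for the dates after $j$, and suppose that (3) holds at those dates. Lemma 2, (B1) and (B3) give $\|b_j\|_4\le Cr$. Write
$$Z_{\hat\tau_{j+1}}=a_j\cdot\xi_j+e+\varepsilon,\qquad e=C_j-a_j\cdot\xi_j-b_j .$$
Then $\|e\|_2\le Cr$, $\mathbf E(\varepsilon\mid X_j)=0$ and $\|\varepsilon\|_2\le\kappa$. For $A_0$ large, Lemma 1 and Markov's inequality show that, with probability at least $1-\eta/L$,
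$$|P_n\varepsilon\xi_j|_\infty\le\lambda/4,\qquad P_ne^2\le Cr^2,\qquad\|u\cdot\xi_j\|_1\le P_n|u\cdot\xi_j|+\lambda|u|_1\ \text{ for all }u.$$

Put $\delta=\hat a_j-a_j$, $\Delta=\delta\cdot\xi_j$ and $S=S_j$. Comparing the objective at $\hat a_j$ and at $a_j$ gives
$$\tfrac12P_n\Delta^2\le P_n(e+\varepsilon)\Delta+2\lambda|\delta_S|_1-\lambda|\delta|_1 .$$
Since $e\Delta\le e^2+\Delta^2/4$, it follows that
$$\tfrac14P_n\Delta^2+\tfrac34\lambda|\delta|_1\le Cr^2+2\lambda|\delta_S|_1 .$$
By (B2), $\lambda|\delta_S|_1\le\max(\lambda|\delta|_1/4,\,Ar\|\Delta\|_2)$. So $T=P_n\Delta^2+\lambda|\delta|_1$ satisfies
$$T\le Cr^2+8Ar\|\Delta\|_2,\qquad\|\Delta\|_2\le\kappa^2(\sqrt T+T),$$
where the second inequality uses (5). If $16A\kappa^2r\le1$, these imply $T\le Cr^2$ and $\|\Delta\|_2\le Cr$. This proves (3). As $b=b_0$, the first two parts of (4) also follow.

For the last part, (3) and (B1) give $|\hat a_l\cdot\xi_l-C_l|\le r_1W$, where $r_1=Cr$ and $W=1+|u\cdot\xi_l|$ for some $u$ with $\|u\cdot\xi_l\|_2\le1$. If $H_l>0$ and $i\ge0$ is the least integer with $|D_l|\le2^ir_1$, then $W\ge2^{i-1}$. Hence
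$$H_l\le\sum_{i\ge0}2^ir_1(2^{1-i}W)^3\,\mathbf 1\{0<|D_l|\le2^ir_1\}.$$
By (B5), $\mathbf E(H_l\mathbf 1_{B_y})\le16\kappa r_1^2\min(y,1)$. The event $B_y$ depends only on $X_0$, so Lemma 2 completes the proof. ∎

### A.2 Proof of Theorem 2

Condition on Step 2, and suppose that (3) and (4) hold. Put
$$\delta=\hat a_0-a_0,\qquad\Delta=\delta\cdot\xi=\hat U-U^{[M]},\qquad d=\delta\cdot\Gamma(v).$$
Then $|d|\le Cr$. From the definitions, $h$ is small when $r$ is small, and
$$N^{-1/2}\le r\le h^\gamma\le h^2,\qquad1/K\le\theta,\qquad\sqrt{\theta/h}\le h^\gamma,\qquad rh^\gamma\le R.\tag{6}$$

**Lemma 3.** $\tilde v=v+d/g(v)+O_P(r^2+N^{-1/2})$.

*Proof.* For $t\in I$, (B4) gives
$$\Pr(\hat U\le t)=\alpha+g(v)(t-v)-d+O\{r^2+(t-v)^2\}.$$
Take $t_\pm=v+d/g(v)\pm x$, where $x=C'(r^2+N^{-1/2})$. For $C'$ large and then $r$ small,
$$\pm\{\Pr(\hat U\le t_\pm)-\alpha\}\ge x/(2\kappa).$$
At each of these two points, the empirical distribution function of Step 3 has variance at most $1/n$. By Chebyshev's inequality, $t_-\le\tilde v\le t_+$ with probability $1-O(C'^{-2})$. ∎

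Now condition also on Step 3, and suppose that $|\tilde v-v|\le Cr$. By (6), this is at most $h$ for small $r$.

**Lemma 4.** *For every $u\in\mathbb R^M$,*
$$|\mathbf E\Phi-g(v)|\le Ch^\gamma,\qquad|\mathbf E(\Phi\,u\cdot\xi)-u\cdot\Gamma(v)|\le Ch^\gamma\|u\cdot\xi\|_2 .\tag{7}$$
*Moreover,*
$$\mathbf E|\Phi|\le C,\qquad\mathbf E[\Phi^2\{1+(Y-\hat U)^2\}]\le C/h,\qquad\mathbf E(|\Phi|b)\le Cr^2.\tag{8}$$

*Proof.* Let $(W,\Gamma_W)$ be either $(1,g)$, or $(u\cdot\xi,u\cdot\Gamma)$ with $\|u\cdot\xi\|_2=1$. The case $\|u\cdot\xi\|_2=0$ is trivial. With $\bar\varphi(y)=\int_{-\infty}^y\varphi$, define
$$F(z)=\mathbf E\,\bar\varphi\Big(\frac{\tilde v-\hat U-zW}h\Big)=\int\varphi(x)\Pr(\hat U+zW\le\tilde v-hx)\,dx .$$
The first expression gives $F'(0)=-\mathbf E(\Phi W)$ and $|F^{(4)}|\le Ch^{-4}\mathbf EW^4\le Cr^{-2}$. The second expression and (B4) give, for $|z|\le2r$,
$$F(z)=F(0)-z\int\varphi(x)\Gamma_W(\tilde v-hx)\,dx+O(r^2).$$
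By Taylor's formula,
$$12rF'(0)=8\{F(r)-F(-r)\}-\{F(2r)-F(-2r)\}+O(r^4\sup|F^{(4)}|).$$
Combining these facts yields $\mathbf E(\Phi W)=\int\varphi(x)\Gamma_W(\tilde v-hx)\,dx+O(r)$. By the vanishing moments of $\varphi$, the integral equals $\Gamma_W(\tilde v)+O(h^\gamma)=\Gamma_W(v)+O(r+h^\gamma)$. This proves (7).

For (8), note that
$$|\Phi|\le C/h,\qquad\{\Phi\ne0\}\subset B_{3h}\cup\{|\Delta|>h\},\qquad\Pr(|\Delta|>h)\le C(r/h)^4 .$$
Hölder's inequality, (B3), (B4), (4) and $r\le h^2$ give
$$\mathbf E[(1+\bar Z^2)\mathbf 1\{\Phi\ne0\}]\le Ch+C(r/h)^2\le Ch,$$
$$\mathbf E[b\,\mathbf 1\{\Phi\ne0\}]\le Cr^2h+Cr(r/h)^3\le Cr^2h .$$
Finally, $\|U^{[M]}\|_2\le\kappa+1$ implies $|v|\le C$, so $|Y-\hat U|\le\bar Z+C$ on $\{\Phi\ne0\}$. The bounds (8) follow. ∎

*Proof of Theorem 2.* Write $Y-\hat U=\varepsilon+e-\Delta$, where $\varepsilon=Y-\mathbf E(Y\mid X_0)$ and $e=U-U^{[M]}-b$. Thus $|e|\le\beta+b$. We claim that
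$$P_n\{w(Y-\hat U)\}=-d+O_P(R+\beta).\tag{9}$$

*Case $k^2>K$.* Here $w=\Phi$ and $\theta=1/k$. By Lemma 4, the left side of (9) has mean $-d+O(rh^\gamma+r^2+\beta)$. By (8) and (6), its standard deviation is at most
$$C(Nh)^{-1/2}=Cr\sqrt{\theta/h}\le Crh^\gamma .$$
This proves (9).

*Case $k^2\le K$.* Here $\theta=k/K$. Put $\ell=\mathbf E(\Phi\xi)$. For small $r$, (7), (B4) and (5) give
$$|u\cdot\ell|\le2\kappa\|u\cdot\xi\|_2\le2\kappa^3\|u\cdot\xi\|_1 .$$
By the Hahn–Banach theorem, the functional $u\cdot\xi\mapsto u\cdot\ell$ extends to the integrable functions of $X_0$ with the same bound. So there is a function $\omega$ of $X_0$ with $|\omega|\le2\kappa^3$ and $\mathbf E(\omega\xi)=\ell$.

If $A_0\ge2\kappa^3$, the values of $\omega$ are feasible in Step 5. By Lemma 1 and (8),
$$|P_n(w\xi)-\ell|_\infty\le|P_n(\omega\xi)-\ell|_\infty+2|\hat\ell-\ell|_\infty=O_P\Big(\sqrt{\tfrac{\log M}N}+\sqrt{\tfrac{\log M}{Kh}}\Big).$$
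Multiplying by $|\delta|_1\le Cr^2\sqrt{N/\log M}$, and then using (6) and (7), we get
$$P_n(w\Delta)=\delta\cdot\ell+O_P\big(r^2+r\sqrt{\theta/h}\big)=d+O_P(rh^\gamma).$$
The weights are bounded, so $P_n(we)=O_P(\beta+r^2)$ by (4). Given the pool and the scenarios of the last batch, the weights are fixed and the copies of $\varepsilon$ are independent and centered. Hence $P_n(w\varepsilon)=O_P(N^{-1/2})$, and (9) follows.

In both cases, Lemma 4 and (6) give
$$\hat g=g(v)+O_P\{h^\gamma+(Kh)^{-1/2}\}=g(v)+O_P(h^\gamma).$$
Together with Lemma 3 and (9), this yields
$$\hat v-v=d\{1/g(v)-1/\hat g\}+O_P(R+\beta)=O_P(R+\beta).$$
Since $|v-v^*|\le\beta$, the theorem follows. ∎

### A.3 Proof of Theorem 3

In this subsection, constants depend only on $\alpha,\gamma,\nu$.

Let $\xi=X_0=(V,\zeta)\in[0,1]\times\{\pm1\}^{M-1}$, and let $\pi$ be the uniform law of the signs. Fix a density $g_0\in C^\infty(\mathbb R)$, supported in $[0,1]$, with
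$$\int_0^{1/2}g_0=\alpha,\qquad g_0(\tfrac12)>0>g_0'(\tfrac12).$$
Fix also a smooth even function $\psi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\psi(0)=1$. The function $\mu$ will be either zero or
$$\mu(x)=qh_0^\gamma\,\psi\{(x-\tfrac12)/h_0\},\qquad0<q\le\tfrac12,\quad0<h_0\le1.\tag{10}$$
In both cases, $0\le\mu\le1/2$ and $\|\mu\|_{C^\gamma}\le C$.

Let $s=s_0-1$. For a set $S$ of $s$ sign coordinates, put
$$W_S=s^{-1/2}\sum_{m\in S}\zeta_m,\qquad\Lambda_S(x,\zeta)=\prod_{m\in S}\{1+\mu(x)\zeta_m/\sqrt s\}.$$
Give $X_0$ the density $\rho(x,\zeta)=g_0(x)\Lambda_S(x,\zeta)$ with respect to $dx\otimes\pi$. Then $V$ has density $g_0$. Given $V$, the signs are independent, with mean $\mu(V)/\sqrt s$ on $S$ and mean zero elsewhere. Set
$$U=aV+pW_S,\qquad\tfrac12\le a\le1,\quad0\le p\le p_0 .$$
If $|U|\le2$, the payoff $Y=Z_1=X_1$ equals $\pm2$ with conditional probabilities $(2\pm U)/4$. Otherwise $Y=U$. Thus $\mathbf E(Y\mid X_0)=U$.

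**Lemma 5.** *For suitable constants $p_0,\kappa,\phi_0$, all these models satisfy (B1)–(B5) with $\beta=0$. Moreover, $g\le C$ on $\mathbb R$ and $v=a/2+O(p)$.*

*Proof.* Condition (B1) is clear, and (B5) is empty. For complex $|z|\le2$,
$$\prod_{m\in S}|1+z\zeta_m/\sqrt s|\le\exp\{\operatorname{Re}(z)W_S+|z|^2/2\}\le\bar H:=e^{2|W_S|+2}.$$
Cauchy's estimates and the chain rule therefore give
$$\Lambda_S\le\bar H,\qquad\|\rho(\cdot,\zeta)\|_{C^\gamma(\mathbb R)}\le C\bar H .\tag{11}$$
Under $\pi$, the variable $W_S$ is sub-Gaussian with variance proxy one. So each moment of $\bar H$ is bounded uniformly in $s$.

Write $u=(u_1,u')$. By (11) and the Cauchy–Schwarz and Khintchine inequalities, $\|u\cdot\xi\|_4\le C|u|_2$. Given $V$, the variable $u'\cdot\zeta$ has variance at least $\frac34|u'|_2^2$ and mean at most $\frac12|u'|_2$ in absolute value. Using $(x+y)^2\ge x^2/2-y^2$, we obtain
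$$\|u\cdot\xi\|_2^2\ge\tfrac12u_1^2\,\mathbf EV^2+\tfrac12|u'|_2^2 .$$
This proves (B2) with $\phi_0^2=\mathbf EV^2/2$, and the conditions on the basis in (B3).

For (B4), put $x_t=(t-pW_S)/a$ and $\Theta=u_1x_t+u'\cdot\zeta$. If $|u_1|\le1/4$, then
$$\Pr(U+u\cdot\xi\le t)=\mathbf E_\pi\int_{-\infty}^{x_t-\Theta/(a+u_1)}\rho(x,\zeta)\,dx .$$
For bounded $t$, Taylor's formula and (11) give the expansion in (B4) with remainder $O(|u|_2^2)$, where
$$g(t)=a^{-1}\mathbf E_\pi\rho(x_t,\zeta),\qquad u\cdot\Gamma(t)=a^{-1}\mathbf E_\pi\{\Theta\rho(x_t,\zeta)\}.\tag{12}$$
By (11), these functions have $C^\gamma$ norms $O(1)$ and $O(|u|_2)$ on bounded intervals, and $g\le C$ on $\mathbb R$. The remainder bound is then trivial for $|u_1|>1/4$.

Also by (11), $G$ and $g$ differ by $O(p)$ from the distribution function and density of $aV$. For small $p_0$, it follows that $v=a/2+O(p)$ and that $g\ge c$ on a fixed neighborhood of $v$. This proves (B4). The payoff conditions in (B3) follow from $|Y|\le\max(2,|U|)$, $\|U\|_4\le C$ and $g\le C$. ∎

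*Proof of Theorem 3.* The null model has $a=1$, $p=0$ and $\mu=0$. Its quantile is $1/2$, and we write $\mathbf E_0$ for its expectation.

For the alternatives, let $q$ be a small constant. Take $a=1$, $p=qr$, and $\mu$ as in (10) with $h_0=\theta^{1/(2\gamma+1)}$. Choose $S$ uniformly at random. If $K=\infty$, take $\mu=0$. The law of $X_0$ is then the same in all the models, so only the $N$ paths carry information.

*Step 1: separation.* We have $\mathbf E(W_S\mid V)=\mu(V)$, $\mathbf E(W_S^2\mid V)=1+(1-1/s)\mu(V)^2$ and $\mu'(\frac12)=0$. Since $\gamma\ge2$, Taylor's formula and (11) give
$$G(\tfrac12)=\mathbf E_\pi\int_{-\infty}^{1/2-pW_S}\rho(x,\zeta)\,dx\le\alpha-p\,g_0(\tfrac12)\mu(\tfrac12)+\tfrac12p^2g_0'(\tfrac12)+Cp^3 .$$
Recall that $g_0'(\frac12)<0$ and $g\le C$. For small $q$, every alternative therefore satisfies
$$v^*\ge\tfrac12+cq^2\{r\theta^{\gamma/(2\gamma+1)}+r^2\}.\tag{13}$$

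*Step 2: likelihood ratios.* Put $\chi=Y/(4+VY)$. Under the null, $|\chi|\le1$, $\mathbf E_0(\chi\mid X_0)=0$, and $(V,Y)$ is independent of $\zeta$. A scenario has likelihood ratio $\Lambda_S$. On $\{p|W_S|\le1\}$, a path has likelihood ratio
$$\Lambda_S^*=\Lambda_S(1+pW_S\chi).$$

Replace the law of each path by the signed measure, of total mass one, that has density $\Lambda_S^*$ everywhere. By the Cauchy–Schwarz and Hoeffding inequalities and $r^2\le1/\log N$, the change in variation norm is at most
$$\mathbf E_\pi[\bar H(2+p|W_S|)\mathbf 1\{p|W_S|>1\}]\le Ce^{-1/(4p^2)}\le CN^{-1/(4q^2)}.$$
For the whole sample, the change is at most $(1+CN^{-1/(4q^2)})^N-1$. This tends to zero as $q\to0$, uniformly in $N\ge3$.

*Step 3: the second moment.* Let $\mathcal L$ be the signed density of the whole sample, averaged over $S$. Let $S'$ be an independent copy of $S$. Put $J=|S\cap S'|$ and $\bar\mu=\mathbf E\mu(V)^2\le Cq^2\theta$. Given $V$,
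$$\mathbf E_\pi(\Lambda_S\Lambda_{S'})=(1+\mu^2/s)^J\le1+2J\mu^2/s\le3 .$$
Under the probability law proportional to $\Lambda_S\Lambda_{S'}\,d\pi$, the signs are independent, with means in $[0,2\mu/\sqrt s]$. Under this law, the mean of $W_SW_{S'}$ thus lies in $[0,J/s+4\mu^2]$. The terms linear in $\chi$ have null expectation zero, so
$$\mathbf E_0(\Lambda_S\Lambda_{S'})\le1+2J\bar\mu/s,\qquad|\mathbf E_0(\Lambda_S^*\Lambda_{S'}^*)|\le1+2J\bar\mu/s+3p^2(J/s+4\bar\mu).$$
Multiplying over all observations gives
$$\mathbf E_0\mathcal L^2\le\mathbf E\exp\{(2K\bar\mu+3Np^2)J/s+12Np^2\bar\mu\},$$
where $K\bar\mu$ is read as zero if $K=\infty$.

Here $Np^2=q^2k$ and $k/s\le C\log M$. The bound $\theta\le k/K$ gives $K\bar\mu\le Cq^2k$, and the bound $\theta\le1/k$ gives $Np^2\bar\mu\le Cq^4$. For $x\ge1$, expanding $x^J$ over subsets of $S\cap S'$ shows that
$$\mathbf Ex^J\le\{1+(x-1)s/(M-1)\}^s .$$
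Consequently,
$$\mathbf E_0\mathcal L^2\le\exp\{Cq^4+2M^{2/\nu-1}(M^{Cq^2}-1)\}.$$
Since $\nu>2$, the right side tends to one as $q\to0$, uniformly in $M$.

We have $\mathbf E_0|\mathcal L-1|\le(\mathbf E_0\mathcal L^2-1)^{1/2}$. With Step 2, we may therefore fix $q$ so that the null and the true mixture are within total variation distance $1/3$. Any test between them has error probabilities summing to at least $2/3$. Hence, under one of these models, $\check v$ errs by at least half the gap in (13) with probability at least $1/3$.

*Step 4: the term $N^{-1/2}$.* Compare the null with the model $a=1-qN^{-1/2}$, $p=0$, $\mu=0$. The law of $X_0$ is unchanged, and the quantile moves by $qN^{-1/2}/2$. A path has likelihood ratio $1-qN^{-1/2}V\chi$, so the chi-square divergence of the sample is at most $e^{q^2}-1$. The same testing argument gives the lower bound $cN^{-1/2}$. The larger of the two lower bounds is at least $cR$. ∎

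### A.4 Proof of Theorem 4

Use the model of Lemma 5 with $a=1$, $\mu=0$ and a small fixed $p>0$. Write $W=W_S$, and keep the notation of Appendix A.2.

By (12) and symmetry, the coordinate of $\Gamma(v)$ belonging to $\zeta_m$ is zero for $m\notin S$, and it is $\Gamma_*/\sqrt s$ for $m\in S$, where
$$\Gamma_*=\mathbf E\{Wg_0(v-pW)\}=-pg_0'(\tfrac12)+O(p^2)\ge c .$$
The basis is orthogonal in this model, so
$$d=\Gamma_*\mathbf E(W\Delta)+O(|\mathbf E(V\Delta)|).\tag{14}$$

On the regression batch, the optimality conditions of the LASSO read
$$P_n\{\xi(\varepsilon-\Delta)\}=\lambda z,$$
where $|z|_\infty\le1$ and $z_m=1$ whenever the fitted coefficient is positive. The true coefficients on $S$ equal $p/\sqrt s$, and (3) gives $|\delta|_2\le Cr$. So at most $Cr^2s$ fitted coefficients on $S$ are nonpositive. For small $r$, this gives $\sum_{m\in S}z_m\ge s/2$.

For $H\in\{V,W\}$, we have $P_n(H\varepsilon)=O_P(N^{-1/2})$. By Lemma 1 and (3),
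$$|(P_n-\mathbf E)H\Delta|\le|\delta|_1\,|(P_n-\mathbf E)H\xi|_\infty=O_P(r^2).$$
The optimality conditions now yield
$$\mathbf E(W\Delta)\le-\lambda\sqrt s/2+O_P(r^2+N^{-1/2}),\qquad|\mathbf E(V\Delta)|\le\lambda+O_P(r^2+N^{-1/2}).$$
Here $\lambda\sqrt s\ge cr$ and $\lambda+N^{-1/2}\le Cr/\sqrt{s_0}$. By (14) and Lemma 3,
$$\tilde v-v\le-cr+O_P(r^2+r/\sqrt{s_0}).$$
Since $v=v^*$, the claim follows for small $r$ and large $s_0$. ∎
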